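# The Largest Statistical Capacity at Large VC-Dimension: Exact Scaling with the Bayes Error and a Square-Root Law at Small Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical epsilon-capacity of a class of classifiers is known to be at most a constant times its VC-dimension $d$. We study the best constant, over all classes and all distributions with Bayes error $P\in(0,\frac12]$, for a fixed error tolerance $0\le\epsilon<P$ and $d\to\infty$. We show that it exists and equals $\frac1{2P}A(\frac{\epsilon}{2P})$ for a single function $A$. It is $1/P$ at zero tolerance and has order $P/(P-\epsilon)^2$ throughout, with no logarithmic factor.

Explicit upper and lower bounds for $A$ are then derived. They agree to three terms as $\theta\to0$:
$$A(\theta)=2+2\sqrt{\theta\left(\ln\tfrac1\theta+\ln\ln\tfrac1\theta+O(1)\right)}.$$
The upper bounds apply to every network architecture. The lower bounds come from specially constructed classes. The exact value of $A(\theta)$ at a fixed $\theta>0$ remains open.

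## 1 Introduction

A classifier whose training error is below the Bayes error has memorized some of the noise in its samples. The statistical capacity $C_\epsilon^-$ measures how many samples can be fitted in this way with error rate at most $\epsilon$. Ji and Psaltis (1992) proved that $C_\epsilon^-$ is at most a constant times the VC-dimension $d$. Their constant has order $\ln(1/\epsilon')/\epsilon'^2$, where $\epsilon'=P-\epsilon$ and $P$ is the Bayes error.

Later work on uniform convergence reduces this constant to $O(1/\epsilon'^2)$ (Talagrand, 1994) and to $O(P\ln(1/P)/\epsilon'^2)$ (Li, Long and Srinivasan, 2001). Numerically sharper inequalities were given by Leboeuf, LeBlanc and Marchand (2021), and the optimal order for random labels was recently extended to partial classifiers (Zou, 2026). The factor $\ln(1/P)$ cannot be avoided by arguments which use only that every classifier has true error at least $P$ (Komlós, Pach and Woeginger, 1992).

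For random labels, where $P=\frac12$, direct counting is more accurate at small tolerance. At $\epsilon=0$ the best constant is 2, by the lemma of Sauer (1972) and the perceptron capacity of Cover (1965). At small $\epsilon>0$, Sauer's lemma and a union bound give $2+(2\sqrt2+o(1))\sqrt{\epsilon\ln(1/\epsilon)}$. Familiar classes gain far less than this. Classifiers with at most $d$ positive inputs reach $2/(1-2\epsilon)$, and the replica calculation of Gardner and Derrida (1988) suggests $2+O(\epsilon\ln(1/\epsilon))$ for the perceptron. To our knowledge, even the correct power of $\epsilon$ was not known.

In this work we show that, for fixed $0\le\epsilon<P\le\frac12$ and $d\to\infty$, the largest capacity over all classes and distributions is
$$(1+o(1))\,\frac{d}{2P}\,A\!\left(\frac{\epsilon}{2P}\right),\tag{1}$$
where $A(0)=2$ and $A(\theta)$ has order $(1-2\theta)^{-2}$. Our main result is that, as $\theta\to0$,
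$$A(\theta)=2+2\sqrt{\theta\left(\ln\tfrac1\theta+\ln\ln\tfrac1\theta+c(\theta)\right)},\qquad 3-2\ln2-o(1)\le c(\theta)\le2+o(1).\tag{2}$$
Thus the square-root gain does occur, and the union bound overstates it by a factor $\sqrt2$. The main step is a construction which lets a class absorb additional samples, with few errors, while its VC-dimension stays asymptotically the same.

## 2 The Optimal Relationship Between Capacity and VC-Dimension

### 2.1 Definition of the Largest Capacity

Let $S$ be a nonempty class of $\pm1$-valued classifiers, subject to the usual measurability assumptions. Draw $M$ labeled samples independently from one distribution, and let $Z_M$ be the least number of errors that a member of $S$ makes on them. Fix $0<\eta<1$ and put
$$C_\epsilon^-=\sup\{M:\ \Pr(Z_M\le\epsilon M)\ge1-\eta\}.$$
This is the statistical capacity under the best training rule, so an upper bound on it holds for every rule. Let $C(d,P,\epsilon)$ be its supremum over classes of VC-dimension at most $d$ and distributions with Bayes error $P$. Labels are called *random* if they are fair coins independent of the inputs.

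We write $H$ for the binary entropy and $D(p\|q)$ for the binary relative entropy, both with natural logarithms. We also write $B(k,p)=\Pr(\mathrm{Bin}(k,p)\le d)$. Three published results will be used for classes of VC-dimension at most $d$.

* Such a class realizes at most $\sum_{i\le d}\binom ki=2^kB(k,\frac12)$ labelings of any $k$ inputs (Sauer, 1972).
* Since changing one sample changes $Z_M$ by at most 1, the inequality of McDiarmid (1989) gives
$$\Pr(|Z_M-\mathbb EZ_M|\ge t)\le2e^{-2t^2/M}.\tag{3}$$
* There is an absolute constant $K$ such that, for random labels,
$$\mathbb EZ_n\ge n/2-K\sqrt{nd}.\tag{4}$$
This is the standard chaining bound on the Rademacher complexity of a VC class (Dudley, 1978; Haussler, 1995).

Two elementary facts are also needed. Adding a sample increases $Z_M$ by 0 or 1. The ratio $\mathbb EZ_M/M$ is nondecreasing in $M$, because the best classifier for a sample can be applied to a random subsample.

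The *sparse class* consists of all classifiers on $[0,1]$ which equal $+1$ on at most $d$ inputs. Its VC-dimension is $d$.

### 2.2 A Bound for Finite Samples

**Theorem 1** *Let $S$ have VC-dimension at most $d$, and let the Bayes error be $P\in(0,\frac12]$. For integers $0\le z\le j\le n\le M$,*
$$\Pr(Z_M\le z)\le\Pr\big(\mathrm{Bin}(M,2P)<n\big)+\frac{\binom nz}{\binom jz}\,B(n-j,\tfrac12).\tag{5}$$
*Moreover,*
$$\Pr(Z_M=0)\le B(M,P),\tag{6}$$
*and for all $M,d,P$ some class and distribution give equality in (6).*

*Proof.* First take $n$ samples with random labels, and delete a uniformly random set of $j$ of them. If $Z_n\le z$, then some set of exactly $z$ samples contains all errors of a best classifier. This set is deleted with probability $\binom jz/\binom nz$, in which case the remaining samples can be fitted exactly. By Sauer's lemma, an exact fit of the remaining samples has probability at most $B(n-j,\frac12)$. Hence $\Pr(Z_n\le z)$ is at most the last term of (5).

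For a general distribution, let $\nu(x)$ be the conditional probability of the less likely label at $x$, so that $\mathbb E\nu=P$. Generate the label as follows. With probability $2\nu(x)$, call the sample *noisy* and toss a fair coin. Otherwise use the more likely label. This produces the correct distribution.

The number $N$ of noisy samples is $\mathrm{Bin}(M,2P)$. Given $N$, they are independent and identically distributed, with random labels. Applying the first paragraph to $n$ of them proves (5). Applying Sauer's lemma to all of them gives $\Pr(Z_M=0)\le\mathbb EB(N,\frac12)=B(M,P)$.

Equality holds for the sparse class, with uniform inputs and independent labels equal to $+1$ with probability $P$. ∎

The deletion step is the random sampling technique of Clarkson and Shor (1989). Representing label noise by fair coins is also a standard device. When $j$ is much larger than $z$, each error contributes about $\ln(n/j)$ to the logarithm of the bound, compared with $\ln(n/z)$ in the union bound.

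### 2.3 Dependence on the Bayes Error

Let $\zeta(n,d)$ be the infimum of $\mathbb EZ_n$ over classes of VC-dimension at most $d$ and over input distributions, with random labels.

**Lemma 1** *There is a convex, nondecreasing, 1-Lipschitz function $\phi$ such that $\zeta(n,d)/d\to\phi(\alpha)$ whenever $d\to\infty$ and $n/d\to\alpha>0$. It vanishes for $\alpha\le2$. On $[2,\infty)$, the ratio $\phi(\alpha)/\alpha$ increases strictly from 0 towards $\frac12$.*

*Proof.* The function $\zeta$ is nondecreasing and 1-Lipschitz in $n$, and nonincreasing in $d$.

Place several classes on disjoint domains and choose a classifier separately on each. Their VC-dimensions add. If domain $i$ has probability proportional to $n_i$, then among $\sum n_i$ samples it receives a number with mean $n_i$ and variance at most $n_i$. Therefore
$$\zeta\Big(\sum n_i,\sum d_i\Big)\le\sum\big(\zeta(n_i,d_i)+\sqrt{n_i}\big).\tag{7}$$
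Fix an integer $b$, and use $\lfloor d/b\rfloor$ terms with $d_i=b$ and $n_i=\lfloor\alpha b\rfloor$. Of $\lfloor\alpha d\rfloor$ samples, at most $\alpha b+d/b$ are left over. Thus
$$\limsup_{d\to\infty}\frac{\zeta(\lfloor\alpha d\rfloor,d)}d\le\frac{\zeta(\lfloor\alpha b\rfloor,b)+\sqrt{\alpha b}+1}{b}.$$
Taking the lower limit in $b$ shows that the limit exists. The Lipschitz property extends the convergence to all $n/d\to\alpha$. Two terms in (7), with $d_1=d_2$, give midpoint convexity and hence convexity.

The sparse class gives $\phi(\alpha)=0$ for $\alpha\le2$. Suppose $\phi(\alpha)=0$ for some $\alpha>2$. Then, with $n=\lfloor\alpha d\rfloor$, some classes satisfy $\Pr(Z_n\le z)\ge\frac12$ for $z=o(n)$. Choose $\sigma>0$ with $(1-\sigma)\alpha>2$. For $P=\frac12$, $M=n$ and $j=\lfloor\sigma n\rfloor$, the right side of (5) tends to zero, a contradiction.

By convexity, $\phi(\alpha)/(\alpha-2)$ is therefore positive and nondecreasing for $\alpha>2$. Hence $\phi(\alpha)/\alpha$ increases strictly. Its limit is $\frac12$, since (4) gives $\alpha/2-K\sqrt\alpha\le\phi(\alpha)\le\alpha/2$. ∎

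For $0\le\theta<\frac12$, define $A(\theta)$ to be the unique $\alpha\ge2$ with $\phi(\alpha)=\theta\alpha$. The function $A$ is continuous and increasing, and $A(0)=2$.

**Theorem 2** *For fixed $0\le\epsilon<P\le\frac12$ and $0<\eta<1$,*
$$\lim_{d\to\infty}\frac{C(d,P,\epsilon)}d=\frac1{2P}\,A\!\left(\frac\epsilon{2P}\right).\tag{8}$$

*Proof.* Put $\theta=\epsilon/(2P)$. Let $\alpha>A(\theta)$ and $M_0=\lceil\alpha d/(2P)\rceil$. Counting errors on the noisy samples only, we obtain
$$\mathbb EZ_{M_0}\ge\zeta(\lfloor2PM_0\rfloor,d)-\sqrt{M_0}=d\phi(\alpha)-o(d),$$
uniformly over classes and distributions. Since $2P\phi(\alpha)/\alpha>\epsilon$, there is $\gamma>0$ such that $\mathbb EZ_M/M\ge\epsilon+\gamma$ for all large $d$ and all $M\ge M_0$. By (3), $C(d,P,\epsilon)<M_0$ for large $d$.

For the reverse inequality at $\epsilon=0$, use the equality case of (6). For $\epsilon>0$, let $0<\alpha<A(\theta)$. Take a class and an input distribution which attain $\zeta(\lfloor\alpha d\rfloor,d)$ to within 1. Give their domain total probability $2P$. Put the remaining probability on one new input, where the label and all classifiers equal $+1$.

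The Bayes error is now $P$, and the VC-dimension is unchanged. For $M=\lfloor\alpha d/(2P)\rfloor$ we have $\mathbb EZ_M/M\to2P\phi(\alpha)/\alpha<\epsilon$. By (3), $C(d,P,\epsilon)\ge M$ for large $d$. ∎

Thus noise is easiest to memorize when it is concentrated on a region where the labels are completely random. It remains to estimate $A$.

## 3 Bounds for the Optimal Constant

### 3.1 A Method of Construction

We enlarge a given class in three steps.

1) Put independent copies of the class on many blocks of inputs.

2) Give every input a preset label, and draw exponentially many random sets of inputs, called *tags*.

3) Let a classifier select one tag. It outputs the preset labels on that tag and uses the copies of the old class elsewhere.

To see why the VC-dimension hardly grows, consider a large set of inputs. Contradicting the preset labels excludes all but a few tags. Each remaining tag can be excluded using a single block, which takes a negligible part of the set.

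Random set systems of controlled VC-dimension go back to Komlós, Pach and Woeginger (1992). The selection of a tag below is a form of the random covering argument of Shannon (1959).

**Lemma 2** *Let $\alpha>0$ and $\tau,p_0,p_1\in(0,1)$, and put $p=(p_0+p_1)/2$. Suppose that*
$$I:=\frac\alpha2\big[D(p_0\|\tau)+D(p_1\|\tau)\big]<\lambda:=\ln\frac1{1-\tau}.\tag{9}$$
*Then*
$$\phi(\alpha)\le\frac{\alpha p_1}2+\phi\big((1-p)\alpha\big).\tag{10}$$

*Proof.* Fix $I<R'<R<\lambda$ and a positive integer $b$, and put $m=\lfloor(1-p)\alpha b\rfloor$. Choose a class $G$ of VC-dimension at most $b$ on a finite set $U$ such that $\mathbb EZ_m\le\zeta(m,b)+1$ for uniform inputs and random labels.

Such a finite choice exists. Start with any nearly optimal class and distribution, draw $r$ inputs, and index them by $U=\{1,\dots,r\}$. Among $m$ uniform indices, a repetition has probability at most $m^2/r$. Averaged over the draw, the expected error therefore increases by at most $m^3/r$, and we may take $r$ large.

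**The class.** Let $L\to\infty$ with all the preceding choices fixed. Put $d=Lb$ and $n=\lfloor\alpha d\rfloor$. Inputs are uniform on
$$X=\{1,\dots,L\}\times U\times\{\pm1\}\times\{1,\dots,L^2\}.$$
The first three coordinates of $x$ are its block $l(x)$, its inner input $u(x)$ and its preset label $v(x)$. The fourth coordinate serves to make repeated inputs unlikely.

Draw $N=\lceil e^{Rd}\rceil$ independent tags $T_1,\dots,T_N$, each containing every point of $X$ independently with probability $\tau$. The class $S$ consists of the classifiers
$$s(x)=\begin{cases}v(x),&x\in T_a,\\ g_{l(x)}(u(x)),&x\notin T_a,\end{cases}\qquad 1\le a\le N,\quad g_1,\dots,g_L\in G.$$

**Its VC-dimension.** Put $q=\lceil\sqrt L\rceil$. Let $\mathcal V$ be the event that every set of $d$ inputs is disjoint from $T_a$ for fewer than $q$ indices $a$. Since $\ln|X|=O(\ln L)$ and $R<\lambda$,
$$\Pr(\mathcal V^c)\le|X|^d\big(Ne^{-\lambda d}\big)^q\to0.$$

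Assume $\mathcal V$, and take any set of $d'=d+q(b+1)$ inputs. We build a labeling of this set which $S$ does not realize. Let $Y$ denote the inputs not yet labeled. As long as some untreated index $a$ has $T_a\cap Y=\emptyset$, perform the following round.

Choose $b+1$ points of $Y$ in a single block. Give them a labeling which is not of the form $g\circ u$ with $g\in G$. Such a labeling exists because $G$ has VC-dimension at most $b$. Remove these points from $Y$ and declare $a$ treated.

After $i<q$ rounds we have $|Y|>Lb$, so the required block exists. The procedure cannot complete $q$ rounds, because then $q$ tags would be disjoint from the remaining $d$ points, contrary to $\mathcal V$. When it stops, give each remaining $x\in Y$ the label $-v(x)$.

A classifier with a treated index errs on the $b+1$ points chosen for that index, since they lie in one block and outside its tag. A classifier with an untreated index errs where its tag meets the final set $Y$. Hence, on $\mathcal V$, the VC-dimension of $S$ is less than $d'=(1+o(1))d$.

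**Its training error.** Let $\omega=((x_i,y_i))_{i\le n}$ be a sample with random labels, independent of the tags. Say that sample $i$ *agrees* if $y_i=v(x_i)$. For $J\subseteq\{1,\dots,n\}$ define
$$W(\omega,J)=\#\{i\in J:y_i\ne v(x_i)\}+\sum_{l=1}^L\min_{g\in G}\#\{i\notin J:\ l(x_i)=l,\ g(u(x_i))\ne y_i\}.$$
Then $0\le W\le n$, and $Z_n=\min_aW(\omega,J_a)$, where $J_a=\{i:x_i\in T_a\}$.

First consider an auxiliary set $J^*$. It contains each agreeing sample with probability $p_0$ and each other sample with probability $p_1$, independently. The sign $y_iv(x_i)$ is a fair coin independent of $(l(x_i),u(x_i),y_i)$. Thus $J^*$ is independent of all these triples.

It follows that the samples outside $J^*$ in a given block, conditionally on their number, are independent uniform inputs for $G$ with random labels. Their number is $\mathrm{Bin}(n,(1-p)/L)$, with mean at most $m+1$ and variance at most $\alpha b$. Consequently
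$$\mathbb EW(\omega,J^*)\le\frac{np_1}2+L\big(\zeta(m,b)+2+\sqrt{\alpha b}\big).\tag{11}$$

We now select a tag which imitates $J^*$. Let $Q_\omega$ be the law of $J^*$ given $\omega$. Let $\pi$ be the law of a set containing each index independently with probability $\tau$, and put
$$\mathcal B_\omega=\{J:\ Q_\omega(J)\le e^{R'd}\pi(J)\}.$$
Under the joint law of $(\omega,J^*)$, the variable $\ln(Q_\omega(J^*)/\pi(J^*))$ is a sum of $n$ independent, identically distributed bounded terms of mean $I/\alpha$. Since $I<R'$, it follows that $Q_\omega(\mathcal B_\omega)\to1$ in probability.

The sample inputs are distinct except with probability at most $n^2/|X|=O(1/L)$. Given $\omega$ with distinct inputs, the sets $J_a$ are independent with law $\pi$. Accept each index $a$ independently with probability
$$\mathbf 1\{J_a\in\mathcal B_\omega\}\,\frac{Q_\omega(J_a)}{e^{R'd}\pi(J_a)}.$$
The probability that none is accepted is at most $\exp(-Q_\omega(\mathcal B_\omega)e^{(R-R')d})$. If some index is accepted, the first accepted set has law $Q_\omega(\cdot\mid\mathcal B_\omega)$.

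Select the first accepted index, or $a=1$ if there is none or the inputs repeat. The law of $(\omega,J_a)$ is then within $o(1)$ of that of $(\omega,J^*)$ in total variation. Averaging over both tags and samples,
$$\mathbb EZ_n\le\mathbb EW(\omega,J^*)+o(n).$$

Since $\Pr(\mathcal V)\to1$, some fixed choice of tags in $\mathcal V$ satisfies the same estimate. So $\zeta(n,d')$ is at most the right side of (11) plus $o(n)$. Dividing by $d$ and using Lemma 1 gives
$$\phi(\alpha)\le\frac{\alpha p_1}2+\frac{\zeta(m,b)+2+\sqrt{\alpha b}}b.$$
Letting $b\to\infty$ proves (10). ∎

### 3.2 Bounds at Every Tolerance

#### 3.2.1 A Lower Bound

For $u\ge2$, define $\beta(u)\in[0,\frac12)$ by
$$e^{H(\beta(u))}=2\left(1-\frac1u\right).\tag{12}$$

**Theorem 3** *For every $\alpha\ge2$ we have $\phi(\alpha)\le\int_2^\alpha\beta(u)\,du$. Equivalently, for $0\le\theta<\frac12$,*
$$\theta\le\frac1{A(\theta)}\int_2^{A(\theta)}\beta(u)\,du.\tag{13}$$

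The right side increases with $A(\theta)$, so this is a lower bound on the optimal constant.

*Proof.* Fix $\alpha>2$ and $t\in(\beta(\alpha),\frac12)$. Put $r=e^{H(t)}/2$, so that $\alpha(1-r)<1$. For small $\tau$, take
$$p_0=2r(1-t)\tau,\qquad p_1=2rt\tau.$$
For fixed $c>0$ we have $D(c\tau\|\tau)=(c\ln c-c+1)\tau+O(\tau^2)$. Hence
$$I=\alpha\tau\big[r(\ln(2r)-H(t))-r+1\big]+O(\tau^2)=\alpha(1-r)\tau+O(\tau^2).$$
Since $\lambda\ge\tau$, condition (9) holds for all sufficiently small $\tau$. Lemma 2 gives
$$\phi(\alpha)-\phi(\alpha-\alpha r\tau)\le t\,\alpha r\tau.$$
Let $\tau\to0$ and then $t\downarrow\beta(\alpha)$. The left derivative of $\phi$ at $\alpha$ is thus at most $\beta(\alpha)$. As $\phi$ is Lipschitz and $\phi(2)=0$, integration finishes the proof. ∎

#### 3.2.2 An Upper Bound

**Theorem 4** *Let $0<\theta<\frac12$ and $A=A(\theta)$. For every $\sigma$ with $\theta<\sigma\le1-2/A$,*
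$$(1-\sigma)\left[\ln2-H\!\left(\frac1{(1-\sigma)A}\right)\right]\le H(\theta)-\sigma H\!\left(\frac\theta\sigma\right).\tag{14}$$
*Consequently, for every $\sigma\in(\theta,1)$,*
$$1-\frac2A\le\sigma+\sqrt{2\theta\ln\frac1{\sigma-\theta}}.\tag{15}$$

*Proof.* Let $n=\lfloor Ad\rfloor$. By Lemma 1 there are classes with $\mathbb EZ_n=\theta n+o(n)$ for random labels. For $z=\lceil\mathbb EZ_n+\sqrt n\rceil$, inequality (3) gives $\Pr(Z_n\le z)>\frac12$. Apply (5) with $P=\frac12$, $M=n$ and $j=\lfloor\sigma n\rfloor$. Taking logarithms, dividing by $n$ and using Stirling's formula yields (14).

Put $\delta=1-2/A$. Inequality (15) is trivial if $\sigma\ge\delta$. Otherwise, the inequality $\ln2-H(t)\ge2(\frac12-t)^2$ shows that the left side of (14) is at least $(\delta-\sigma)^2/2$. The right side equals
$$\int_0^\theta\ln\frac{1-t}{\sigma-t}\,dt\le\theta\ln\frac1{\sigma-\theta}.$$
This proves (15). ∎

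The two theorems are close even at moderate tolerances. For example, consider $4d$ samples with random labels. Numerical evaluation of (13), and of (14) with $\sigma=\frac18$, places the least limiting error rate between 3.7% and 4.0%. The union bound gives a lower bound of about 2.9%, and the sparse class has error rate 25%.

Near $\theta=\frac12$, the known bound (4) is stronger than (14). Using it gives the order of the capacity over the whole range.

**Corollary 1** *For $0\le\epsilon<P\le\frac12$, with $K$ the absolute constant in (4),*
$$\frac{P}{2(P-\epsilon)^2}\le\lim_{d\to\infty}\frac{C(d,P,\epsilon)}d\le\frac{2K^2P}{(P-\epsilon)^2}.$$

*Proof.* Put $\theta=\epsilon/(2P)$ and $A=A(\theta)$. By (4), $A\le4K^2/(1-2\theta)^2$. In the other direction, (12) gives
$$(1-2\beta(u))^2\ge D(\beta(u)\|\tfrac12)=\ln\frac u{u-1}\ge\frac1u.$$
Hence (13) implies $A(1-2\theta)\ge2+\int_2^Au^{-1/2}du\ge\sqrt A$, so $A\ge(1-2\theta)^{-2}$. Substitute both estimates into (8). ∎

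### 3.3 Matching Bounds at Small Tolerance

**Theorem 5** *Put $\ell=\ln(1/\theta)$. As $\theta\downarrow0$,*
$$\ell+\ln\ell+3-2\ln2-o(1)\ \le\ \frac{(A(\theta)-2)^2}{4\theta}\ \le\ \ell+\ln\ell+2+o(1).\tag{16}$$

*Proof.* Write $A=A(\theta)$ and $\delta=1-2/A>0$. Taking $\sigma=\theta+\sqrt{\theta/\ell}$ in (15) gives
$$\delta\le\theta+\sqrt{\theta/\ell}+\sqrt{\theta(\ell+\ln\ell)}.$$
After squaring,
$$\delta^2/\theta\le\ell+\ln\ell+2+o(1).\tag{17}$$
In particular $\delta\ell\to0$. Since $A-2=2\delta/(1-\delta)$, the middle term of (16) equals $\delta^2/\theta+o(1)$. This proves the upper bound.

For the lower bound, put $\beta=\beta(A)$ and $\kappa=\ln(1/\beta)$. Equation (12) says that $\delta=e^{H(\beta)}-1$. Therefore $\beta\to0$ and
$$\delta=(1+O(\delta))\,\beta(\kappa+1),\qquad\delta\kappa\to0.\tag{18}$$
In (13), substitute $u=2/(2-e^{H(t)})$ for $0<t\le\beta$. On this interval $du/dt\le(2+O(\delta))\ln(1/t)$. Since $A\ge2$,
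$$\theta\le(1+O(\delta))\int_0^\beta t\ln\frac1t\,dt=(1+O(\delta))\,\frac{\beta^2}2\Big(\kappa+\frac12\Big).$$
Together with (18), this gives
$$\frac{\delta^2}\theta\ge(1-O(\delta))\frac{2(\kappa+1)^2}{\kappa+\frac12}\ge2\kappa+3-o(1).\tag{19}$$

It remains to estimate $\kappa$. By (18),
$$2\kappa=2\ln(1/\delta)+2\ln(\kappa+1)+o(1),$$
and (17) gives $2\ln(1/\delta)\ge\ell-\ln\ell-o(1)$. It follows first that $\kappa\ge(1-o(1))\ell/2$, and then that
$$2\kappa\ge\ell+\ln\ell-2\ln2-o(1).$$
Substitution into (19) completes the proof. ∎

Theorems 2 and 5 establish (1) and (2).

## 4 Discussions

The results have two consequences for memorization at large VC-dimension.

1) Exact fitting of noisy labels must stop at $(1+o(1))d/P$ samples, which is about one mislabeled sample per unit of VC-dimension. This limit is very sensitive to tolerance. If a small fraction $\rho=\epsilon/P$ of the Bayes error is allowed, the largest capacity rises by the relative amount $(1+o(1))\sqrt{\frac\rho2\ln\frac1\rho}$, which is much larger than $\rho$.

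2) Ji and Psaltis proposed bounding the VC-dimension of a network from below by evaluating its capacity. A capacity of $M$ samples at fixed $P$ and $\epsilon$ certifies $d\ge(1-o(1))\,2PM/A(\epsilon/2P)$. By Theorem 2, no better constant can be deduced from this information alone.

The classes of Section 3.1 are finite. Each can therefore be computed by a feedforward threshold network in which most weights are fixed and the others encode the choice of classifier. We do not claim that a standard architecture with all weights free attains the lower bounds. Our results also concern the Bayes error only, whereas Ji and Psaltis treat the best error within the class as well.

Finally, the constant term in (16) is only located between $3-2\ln2\approx1.61$ and 2. Whether Theorem 3 holds with equality is an open question.
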